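\documentclass[12pt]{extarticle}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{theorem}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\pFl}{{\rm pFl}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\im}{im}

\title{\bf Algebraic Degree and Computational Complexity of Linear Optimization over Flag Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The number of complex critical points of an optimization problem is often used as a proxy for its difficulty. We prove that this proxy is correct for linear optimization over flag varieties in projection coordinates, with the Grassmannian as the only exception. For every other flag type we determine the number $\delta$ of critical points up to a constant factor in the exponent, and we solve the problem in time polynomial in $\delta$ and the input length. Outside a range where $\delta$ is polynomial, we construct instances with $\delta^{\Omega(1)}$ real local minima, and we show that time $\delta^{\Omega(1)}$ is necessary under the randomized Exponential Time Hypothesis. In particular, the heterogeneous quadratics problem for $k$-frames in $\RR^n$ has complexity $(2n/k)^{\Theta(k^2)}$.
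\end{abstract}

\section{Introduction}
Fix integers $0<k_1<\cdots<k_r<n$. A flag of subspaces of $\RR^n$ with these dimensions is determined by the orthogonal projections $P_1,\ldots,P_r$ onto its members. These tuples are the real points of the \emph{projection flag variety} $\pFl({\bf k};n)$, which is smooth and irreducible \cite[Theorem 2.7]{FH}. We put $P_0=0$ and $P_{r+1}=\Id_n$ and work with the differences $P_i-P_{i-1}$. We call them $\Pi_1,\ldots,\Pi_{r+1}$, numbered so that their ranks, the \emph{block sizes}, satisfy $n_1\geq\cdots\geq n_{r+1}$. Given real symmetric matrices $A_1,\ldots,A_{r+1}$, we study the linear optimization problem
\begin{align}\label{eq:LO}
\min_{\Pi\in\pFl({\bf k};n)}\ \sum_{i=1}^{r+1}\tr(A_i\Pi_i).
\end{align}
For $r=1$ this is an eigenvalue problem over the Grassmannian. For ${\bf k}=(1,\ldots,k)$ it is the \emph{heterogeneous quadratics problem}, which asks to minimize $\sum_{i=1}^k Z_i^TA_iZ_i$ over the Stiefel manifold $\mathcal V_{k,n}$ of orthonormal $k$-frames \cite{BMTZ,FH,GBB}.

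The number of complex critical points of \eqref{eq:LO} for generic data is the \emph{linear optimization degree} (LO degree) $\delta=\delta({\bf k};n)$ of the variety \cite{MRWW}. Following \cite{DHOST,NR}, Friedman and Ho\c{s}ten \cite{FH} use such degrees to measure the complexity of optimization over flag varieties. They show that the Grassmannian has LO degree $\binom nk$, and they compute the degree of the heterogeneous quadratics problem numerically in small cases. The first of these results already casts doubt on the measure: $\binom nk$ can be exponential in $n$, while eigenvalues are computed in polynomial time. Does $\delta$ say anything about the time it takes to solve \eqref{eq:LO}?

We show that for every flag variety other than a Grassmannian, it determines that time. By \emph{solving} \eqref{eq:LO} we mean computing the minimum to within $\varepsilon$, where the $A_i$ and $\varepsilon>0$ are rational and written in binary. We write $L$ for the length of this input. For $r\geq2$ we set
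$$k=n-n_1,\qquad s=n-n_1-n_2,\qquad \nu=sk\log_2(2n/k).$$
Recall that Subset Sum with $N$ items asks, for given integers $w_0,\ldots,w_N$, whether $\sum_{i=1}^N w_i\chi_i=w_0$ for some $\chi\in\{0,1\}^N$.

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma>0$ and $k_*$ such that the following statements hold for every flag type with $r\geq2$.
\begin{enumerate}
\item[(a)] The LO degree satisfies $\gamma\nu\leq\log_2\delta\leq16\nu$.
\item[(b)] A bounded-error randomized algorithm solves \eqref{eq:LO} in $(\delta L)^{O(1)}$ bit operations.
\item[(c)] An instance of Subset Sum with at most $\gamma\nu$ items can be transformed, in time polynomial in $n$ and its length, into an instance of \eqref{eq:LO} whose minimum is at most $1/5$ if the answer is yes and at least $2/5$ if it is no.
\item[(d)] If $k\geq k_*$, then \eqref{eq:LO} has at least $\delta^\gamma$ real local minima for a nonempty open set of real data.
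\end{enumerate}
The algorithm and the reduction are uniform in the flag type.
\end{theorem}

Theorem~\ref{thm:main} is unconditional. The randomized Exponential Time Hypothesis (ETH) asserts that for some $\eta>0$ no bounded-error algorithm decides 3-SAT in $N$ variables in time $O(2^{\eta N})$; see \cite{IPZ}. Under this hypothesis, part (c) shows that part (b) is optimal along every reasonable sequence of flag types.

\begin{corollary}\label{cor:eth}
Assume the randomized ETH. There are absolute constants $\gamma'>0$, $k'$ and $C$ with the following property. Take one flag type with $r\geq2$ and $k\geq k'$ for each large $n$, computable in time $O(n^2)$, such that $\nu_{n+1}\leq2\nu_n$. Then every bounded-error algorithm that solves \eqref{eq:LO} for these types needs more than $\delta^{\gamma'}$ steps on some input of length at most $n^C$, for infinitely many $n$.
\end{corollary}

For $k<k'$ both the degree and the running time are polynomial. Table~\ref{table:examples} lists some special cases. Its first row shows that inserting a single line into the Grassmannian problem makes it NP-hard. Its last two rows show that three blocks can be as hard as the complete flag.

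\begin{table}[h]
\[
\begin{array}{|l|c|}
\hline
\text{flag variety}&\text{LO degree and complexity}\\ \hline
\pFl(j,j+1;n),\ j=\lfloor n/2\rfloor&2^{\Theta(n)}\\
\pFl(1,k;n),\ 2\leq k\leq n/2&(2n/k)^{\Theta(k)}\\
\pFl(1,2,\ldots,k;n),\ 2\leq k<n&(2n/k)^{\Theta(k^2)}\\
\pFl(j,2j;n),\ j=\lfloor n/3\rfloor&2^{\Theta(n^2)}\\
\pFl(1,2,\ldots,n-1;n)&2^{\Theta(n^2)}\\ \hline
\end{array}
\]
\caption{Complexity is stated up to factors $L^{O(1)}$ and under the randomized ETH.}\label{table:examples}
\end{table}

Earlier hardness results on these manifolds concern other objectives. Quadratic optimization is NP-hard on Grassmann, Stiefel and flag manifolds \cite{LLY,LLT}, and \cite{TKLL} studies how small the quadratic part must be for tractability. Linear optimization over the \emph{isospectral} model of a flag variety is an eigenvalue problem \cite{FH,LLT}, so the embedding matters. The unbalanced Procrustes problem \cite{Shu} and linear optimization over the orthogonal orbit of a nonsymmetric matrix \cite{Non} were recently shown to be NP-hard. These are hardness results for growing dimensions, whereas Theorem~\ref{thm:main} gives matching exponents for each flag type. On the positive side, the heterogeneous quadratics problem is tractable for commuting and nearly commuting data \cite{BMTZ,GBB}, and problems with a fixed number of quadratic constraints are tractable \cite{Bar,GP,SS}.

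Our theorem has two limitations. It determines $\log\delta$ only up to a constant factor. Also, the hard instances have entries with polynomially many digits, so the lower bounds concern high-precision solution and say nothing about fixed relative accuracy.

In Section~\ref{sec:upper} we prove the upper bounds (Theorem~\ref{thm:upper}). When $s$ is proportional to $k$, the right order of magnitude is given by the usual B\'ezout count for Lagrange equations \cite{NR,SS}. For smaller $s$ we need different coordinates, which we obtain from block Krylov spaces.

In Section~\ref{sec:universal} we prove that linear functions on $\pFl({\bf k};n)$ imitate every polynomial in about $k/s$ matrices of size about $s$ that can be evaluated with about $n$ matrix--vector products (Theorem~\ref{thm:universal}). Representing a polynomial by the inverse of a linear pencil is a classical idea \cite{HMV,Val}. Our task is to realize such pencils on a flag variety while losing only a constant factor in each of the three parameters.

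In Section~\ref{sec:lower} we encode Subset Sum with $\Omega(\nu)$ items in such a polynomial (Proposition~\ref{prop:encode}), and we deduce Theorem~\ref{thm:main}. The encoding borrows the quadratic exponents of Strassen's degeneration of matrix multiplication \cite{Str}.

\section{Critical Points in Krylov Coordinates}\label{sec:upper}
By Sard's theorem, a generic linear function on a smooth affine variety has only nondegenerate critical points. Such points survive perturbation, so the LO degree bounds the number of nondegenerate critical points of every linear function. We first compare different flag types.

\begin{lemma}\label{lem:merge}
Merging blocks does not increase the LO degree.
\end{lemma}
\begin{proof}
Adding the corresponding projections defines a linear map $X\to X'$ of flag varieties. It is an ${\rm O}(n)$-equivariant fibration. Let $f$ and $g$ be generic linear functions on $X'$ and $X$. Every fiber is a translate of a fiber whose real points form a nonempty compact manifold, so its LO degree is positive. Hence $g$ has a nondegenerate critical point on the fiber over each critical point of $f$. Take local coordinates $x'$ on the base and $x''$ along the fiber. At this point the equations $\partial_{x'}(f+\tau g)=0$ and $\partial_{x''}g=0$ have a nonsingular solution for $\tau=0$. It continues to a nondegenerate critical point of $f+\tau g$ for small $\tau\neq0$.
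\end{proof}

\subsection{Krylov coordinates}
Put $b=n_2=k-s$. Let $\mathcal X$ be the variety of pairs $(V,Z)$, where $V\subset\CC^n$ is a nondegenerate subspace of dimension $b$ and $Z\in\mathcal V_{s,n}$ has columns orthogonal to $V$. It is homogeneous under ${\rm SO}(n)$, and it is an unramified cover of the flag variety with blocks $n_1,n_2,1,\ldots,1$. Let $\Pi_V$ be the projection onto $V$. Up to constants, linear functions on that flag variety become
\begin{align}\label{eq:f}
f(V,Z)=\tr(A\Pi_V)+\sum_{j=1}^sZ_j^TB_jZ_j
\end{align}
with $A,B_j$ symmetric. Write $V'=V+\im Z$. The function $f$ is critical along the fibers of $(V,Z)\mapsto Z$ exactly on the set $\mathcal X_A=\{(V,Z):AV\subset V'\}$. We parametrize an open part of this set.

For $Y\in\CC^{n\times s}$ with columns $x_1,\ldots,x_s$, define $x_{j+s}=Ax_j$ for $j=1,\ldots,b$. The matrices $K=[x_1\cdots x_b]$ and $K'=[x_{b+1}\cdots x_k]$ are linear in $Y$, and $AK=[K\ K']S$ for a constant $k\times b$ matrix $S$. We introduce further unknowns $C\in\CC^{b\times s}$ and $Q\in\CC^{s\times s}$, abbreviate $Z=(K'-KC)Q$, and fix a surjective affine map $\mathcal L:\CC^{n\times s}\to\CC^{s^2}$. Consider the problem
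\begin{align}\label{eq:krylov}
\text{minimize }&\ \tr([\Id_b\ C]S)+\sum_{j=1}^sZ_j^TB_jZ_j\\
\nonumber\text{subject to }&\ \mathcal L(Y)=0,\quad K^T(K'-KC)=0,\quad Z^TZ=\Id_s.
\end{align}
Let $\mathcal Y$ be the part of the feasible set where $\det(K^TK)\neq0$. On $\mathcal Y$ the $s^2+bs+\binom{s+1}2$ constraints have independent gradients, because their Jacobian with respect to $(Y,C,Q)$ is block triangular with surjective diagonal blocks. There is a map
$$\psi:\mathcal Y\to\mathcal X_A,\qquad(Y,C,Q)\mapsto(\im K,Z).$$
For $V=\im K$ we have $\Pi_VAK=K[\Id_b\ C]S$. Therefore the objective of \eqref{eq:krylov} equals $f\circ\psi$.

\begin{example}
For $s=1$ the matrix $Y$ is a vector $y$. The subspace $V$ is spanned by $y,Ay,\ldots,A^{b-1}y$, and $Z$ is the next vector produced by the Lanczos iteration. Apart from $y$, problem \eqref{eq:krylov} has only $k$ unknowns and $k+1$ constraints.
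\end{example}

\begin{proposition}\label{prop:lift}
For generic $(A,B_1,\ldots,B_s,\mathcal L)$, every critical point of $f$ on $\mathcal X$ comes, through $\psi$, from a nonsingular solution of the Lagrange equations of \eqref{eq:krylov}. This solution is real if the data and the critical point are real.
\end{proposition}
\begin{proof}
Consider three conditions on a critical point $(V,Z)$.
\begin{enumerate}
\item[(G1)] The Hessian of $f$ is nondegenerate.
\item[(G2)] The Hessian of $f$ along the fiber of $(V,Z)\mapsto Z$ is nondegenerate.
\item[(G3)] The square linear system $Z^TK=0$, $\mathcal L(Y)=0$ in the unknown $Y\in(V')^s$ is nonsingular, and $[K\ K']$ has rank $k$ for its solution.
\end{enumerate}
Suppose they hold. By (G2), the set $\mathcal X_A$ is smooth near $(V,Z)$. The Hessian of $f|_{\mathcal X_A}$ is a Schur complement of the Hessian of $f$, so it is nondegenerate by (G1). At any point of $\mathcal X_A$, the conditions $Y\in(V')^s$ and $Z^TK=0$ imply by induction that $x_j\in V$ for $j\leq b$ and $x_j\in V'$ for $j\leq k$. Thus (G3) yields a matrix $Y$ with $\im K=V$ and $\im[K\ K']=V'$, depending holomorphically on nearby points of $\mathcal X_A$. It determines $C$ and $Q$, and we obtain a local inverse of $\psi$. Hence \eqref{eq:krylov} has a nondegenerate critical point over $(V,Z)$, which is a nonsingular solution of the Lagrange equations. Uniqueness gives the statement on reality.

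It remains to prove that the conditions are generic. For (G1) this is Sard's theorem. The pairs consisting of data and a critical point form an open subset of a vector bundle over $\mathcal X$. This is an irreducible variety of the same dimension as the space of data. Conditions (G2) and (G3) are Zariski open on it, so one example suffices.

Let $V$ be spanned by $e_1,\ldots,e_b$ and let $Z=[e_{b+1}\cdots e_k]$. Put $Ae_j=e_{j-s}+e_{j+s}$ for $j\leq k$, omitting indices outside $\{1,\ldots,k\}$, and $Ae_j=3e_j$ for $j>k$. Take all $B_j=A$. Since $V'$ is $A$-invariant, $(V,Z)$ is critical. The compression of $A$ to $V$ has its spectrum in $[-2,2]$, which does not contain $3$, so (G2) holds. Let $d_i$ be the number of $j\leq b$ with $j\equiv i \pmod s$. For $Y\in(V')^s$, the equation $Z^TK=0$ says that the $i$th column of $Y$ lies in the span of $e_1,\ldots,e_{k-sd_i}$ for each $i$. The solution space has dimension $\sum_i(k-sd_i)=s^2$. It contains $Y=[e_1\cdots e_s]$, for which $[K\ K']$ is unitriangular. A general $\mathcal L$ vanishing at this $Y$ satisfies (G3).
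\end{proof}

\subsection{Counting and computing the critical points}
We use the following case of a result of Safey El Din and Schost \cite[Theorem 1 and Proposition 3]{SS}. Take a square system of bounded degree over $\mathbb Q$ in two groups of $N_1$ and $N_2$ variables. Suppose the $i$th equation has bidegree at most $(d_i,d_i')$, where $d_i,d_i'\geq1$, and let $\mathcal C$ be the coefficient of $\alpha^{N_1}\beta^{N_2}$ in $\prod_i(d_i\alpha+d_i'\beta)$. Then the system has at most $\mathcal C$ nonsingular solutions. A bounded-error algorithm computes a rational univariate parametrization of them in time polynomial in $\mathcal C$ and the length of the system.

\begin{theorem}\label{thm:upper}
For $r\geq2$ we have $\delta\leq(37n/k)^{3sk}\leq2^{16\nu}$, and a bounded-error algorithm solves \eqref{eq:LO} in $(2^\nu L)^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
The first group of variables consists of the $N_1=ns$ entries of $Y$. The second consists of $C$, $Q$ and the Lagrange multipliers, so $N_2=2ks+\binom{s+1}2\leq3ks$. The Lagrangian of \eqref{eq:krylov} has bidegree at most $(2,5)$. We may therefore take for $\mathcal C$ the coefficient of $\alpha^{N_1}\beta^{N_2}$ in $(\alpha+5\beta)^{N_1}(2\alpha+5\beta)^{N_2}$, and
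$$\mathcal C\leq10^{3ks}\binom{ns+3ks}{3ks}\leq(37n/k)^{3ks}.$$
The bound on $\delta$ follows from Proposition~\ref{prop:lift} and Lemma~\ref{lem:merge}.

For the algorithm, we eliminate $\Pi_1$ using $\sum_i\Pi_i=\Id_n$ and split $\Pi_3,\ldots,\Pi_{r+1}$ into projections of rank one. This puts the objective in the form \eqref{eq:f}. Call real data \emph{bad} if $\mathcal L$ is not surjective or some real critical point violates one of (G1)--(G3). The bad set has empty interior, and it is defined by an existential formula of size polynomial in $n$. By quantifier elimination \cite[Theorem 14.16]{BPR}, it is described by $2^{n^{O(1)}}$ polynomials of degree $2^{n^{O(1)}}$. It therefore lies in a hypersurface of degree $2^{n^{O(1)}}$. We choose $\mathcal L$ and a perturbation of $A,B_j$ from a grid with $2^{n^{O(1)}}$ values in each coordinate, scaled so that the minimum moves by at most $\varepsilon/2$. By the Schwartz--Zippel lemma, the new data are not bad with high probability.

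We now compute the nonsingular solutions of the Lagrange equations. We keep the real ones with $\det(K^TK)\neq0$ and evaluate the objective at each of them to within $\varepsilon/2$. Root isolation and sign determination take time polynomial in the size of the parametrization \cite[Chapter 10]{BPR}. Each value is attained by a real flag, and the minimum is among them by the proof of Proposition~\ref{prop:lift}.
\end{proof}

\section{Polynomials as Linear Functions on Flags}\label{sec:universal}
From now on all matrices and manifolds are real, and $\|\cdot\|$ is the Frobenius norm. We first specify which polynomials we imitate, and in what sense.

\begin{definition}
Let $X_1,\ldots,X_T$ be $m\times m$ matrices, each of which is either a matrix of variables or a rational constant. A \emph{program} of length $\sigma$ produces vectors $y_1,\ldots,y_\sigma\in\RR^m$ by
$$y_i=M_i\Big(\xi_i+\sum_{j<i}\beta_{ij}y_j\Big).$$
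Each $M_i$ is some $X_t$ or $X_t^T$, the $\xi_i$ are rational vectors, and the $\beta_{ij}$ are rational numbers. Given rational $u_0\in\RR$ and $u_i\in\RR^m$, the program \emph{computes} the polynomial $f=u_0+\sum_iu_i^Ty_i$ in the entries of the variable matrices.
\end{definition}

\begin{definition}
A \emph{$(\rho,\varepsilon)$-model} of a polynomial $f$ on a compact manifold is a pair $(\lambda,\pi)$, consisting of a continuous function $\lambda$ and a continuous map $\pi$ to the domain of $f$, such that
\begin{enumerate}
\item[(M1)] $\lambda(P)\geq f(\pi(P))-\varepsilon$ for every point $P$;
\item[(M2)] for every $X$ with $\|X\|\leq\rho$ there is a point $P$ with $\|\pi(P)-X\|\leq\varepsilon$ and $\lambda(P)\leq f(X)+\varepsilon$.
\end{enumerate}
A model on a projection flag variety is \emph{linear} if $\lambda$ and $\pi$ are linear.
\end{definition}

Constants count as linear functions, since $\tr(\Pi_i)=n_i$. The goal of this section is the following result.

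\begin{theorem}\label{thm:universal}
There is an absolute constant $C_0$ with the following property. Let $r\geq2$, and let $f$ be computed by a program of length $\sigma$ in $T$ matrices of size $m$, where
$$m\leq\max(1,s/C_0),\qquad Tm\leq k/C_0,\qquad\sigma\leq n/C_0.$$
Then $f$ has a linear $(\rho,\varepsilon)$-model on $\pFl({\bf k};n)$ for all rational $\rho,\varepsilon>0$. The function $\lambda$ is rational, and it can be computed in time polynomial in $n$ and the bit lengths of the program, $\rho$ and $\varepsilon$.
\end{theorem}

We call a number \emph{tame} if it is at most $2^{p(L)}$, where $L\geq n$ is the length of the input and $p$ is a fixed polynomial. We write $O_*(t)$ for a quantity bounded by $t$ times a tame number that depends only on parameters chosen earlier. Plain $O(\cdot)$ hides an absolute constant. For instance, $f$ has degree at most $\sigma$, and on a ball of tame radius its values and its Lipschitz constant are tame. We choose large and small parameters in a bounded number of rounds, so all of them have polynomially many digits. Square roots may occur among the coefficients of $\lambda$, and we round these at the end. We may lose a constant factor in $\varepsilon$.

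\subsection{Reduction to a Stiefel manifold}
Write $\pFl[a,b,c]$ for the flag variety whose three projections $\Pi_1,\Pi_2,\Pi_3$ have ranks $a,b,c$.

\begin{lemma}\label{lem:pad}
Suppose that $a\leq\lceil n/3\rceil$, $b\leq\lceil k/3\rceil$ and $c\leq\lceil s/3\rceil$. A linear $(\rho,\varepsilon)$-model of $f$ on $\pFl[a,b,c]$ yields a linear $(\rho,2\varepsilon)$-model on $\pFl({\bf k};n)$.
\end{lemma}
\begin{proof}
Merge the blocks $n_i$ according to the residue of $i$ modulo $3$. This is a linear surjection onto $\pFl[a',b',c']$ with $a'\geq n/3$, $b'\geq k/3$ and $c'\geq s/3$, and models pull back along it. Divide the last $n-a-b-c$ standard basis vectors into sets $E_1,E_2,E_3$ of sizes $a'-a$, $b'-b$ and $c'-c$. The linear function
$$g=\sum_{i=1}^3\sum_{e\in E_i}(1-e^T\Pi_ie)=\sum_{i=1}^3\sum_{e\in E_i}\|e-\Pi_ie\|^2$$
vanishes exactly on a copy of $\pFl[a,b,c]$. Every flag is within $O_*(\sqrt g)$ of this copy. Indeed, for small $g$ we orthonormalize the vectors $\Pi_ie$ inside $\im\Pi_i$, and then move them to the vectors $e$ by an orthogonal matrix $\Id+O_*(\sqrt g)$. Extend $\lambda$ and $\pi$ using the upper left blocks of the $\Pi_i$. Then
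$$\lambda+\Lambda g\geq f\circ\pi-\varepsilon-O_*(\sqrt g)+\Lambda g\geq f\circ\pi-2\varepsilon$$
for a large tame $\Lambda$. This is (M1), and (M2) is inherited from the copy.
\end{proof}

Next we minimize over the first block, which turns linear functions into rational ones. Let $q=b+c$, and fix a diagonal $q\times q$ matrix $\Omega$ with nonnegative integer entries. For $Z\in\mathcal V_{c,q}$ and $h>0$ put
$$G_h=h\,Z^T(h\,\Id+\Omega)^{-1}Z.$$
Let $G_0$ and $G_\infty=Z^TZ$ be the limits of $G_h$. We identify a matrix with $c$ columns with the vector obtained by stacking its rows.

\begin{definition}
A function on $\mathcal V_{c,q}$ has \emph{cost} $a$ if it has the form
\begin{align}\label{eq:cost}
F(Z)=\tr(Z^TBZ)+\langle UZ,\mathcal M^{-1}UZ\rangle,\qquad\mathcal M=\Gamma\otimes\Id_c+\sum_{i=1}^av_iv_i^T\otimes G_{h_i}.
\end{align}
Here $\Gamma$ is a positive definite matrix of any size, the $h_i$ are nonnegative, and $B,U,v_i$ are arbitrary of compatible sizes.
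\end{definition}

These functions are invariant under $Z\mapsto ZQ$ for $Q\in{\rm O}(c)$. They are closed under positive linear combinations, and their costs add. In our applications $\Gamma\succeq\frac12\Id$ and all data are tame.

\begin{lemma}\label{lem:bath}
Let $(F,\pi)$ be a $(\rho,\varepsilon)$-model of $f$ on $\mathcal V_{c,q}$, where $F$ has cost $a$ and $\pi$ is linear in $ZZ^T$. Then $f$ has a linear $(\rho,2\varepsilon)$-model on $\pFl[a,b,c]$.
\end{lemma}
\begin{proof}
Replacing $h_i=0$ by a small $h>0$ changes $F$ by $O_*(h)$, so we may assume that all $h_i$ are positive. Let $H={\rm diag}(h_1,\ldots,h_a)$ and let $V$ be the matrix with columns $\sqrt{h_i}\,v_i$. For an $a\times q$ matrix $W$ with rows $w_i^T$, put
$$\Phi(Z,W)=\tr(Z^TBZ)+\sum_{i=1}^aw_i^T(h_i\Id+\Omega)w_i+\|\Gamma^{-1/2}(U-VW)Z\|^2.$$
For positive definite $R,R'$ and any matrix $J$, the minimum over $w$ of $w^TR^{-1}w+(\xi-Jw)^TR'^{-1}(\xi-Jw)$ equals $\xi^T(R'+JRJ^T)^{-1}\xi$. Hence $\min_W\Phi(Z,W)=F(Z)$, and the minimizer is $O_*(1)$.

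Split the ambient space as $\RR^q\oplus\RR^a$. Let $P_{11}$ and $P_{22}$ be the diagonal blocks of $P=\Pi_2+\Pi_3$, and let $\binom{Z'}{Z''}$ be an orthonormal basis of $\im\Pi_3$. For small $\tau>0$ define
$$\lambda=\frac{\tr(\Omega(\Id-P_{11}))+\tr(HP_{22})}{\tau^2}+\tr(Z'^TBZ')+\|\Gamma^{-1/2}(UZ'-\tau^{-1}VZ'')\|^2.$$
This is linear in $\Pi_2$ and $\Pi_3$. We evaluate $\pi$ on the block $Z'Z'^T$ of $\Pi_3$.

Suppose that $\im P$ is the graph of $\tau W$, where $W=O_*(1)$. Then $P_{11}=(\Id+\tau^2W^TW)^{-1}$, $P_{22}=\tau^2WP_{11}W^T$ and $Z''=\tau WZ'$. The polar factor $Z\in\mathcal V_{c,q}$ of $Z'$ satisfies $Z=Z'+O_*(\tau^2)$. Consequently
\begin{align}\label{eq:graph}
\lambda=\Phi(Z,W)+O_*(\tau^2),\qquad\pi=\pi(Z)+O_*(\tau^2).
\end{align}
The function $f\circ\pi$ has a tame upper bound independent of $\tau$, and (M1) is trivial wherever $\lambda$ exceeds it. Everywhere else $\tr(P_{22})=O_*(\tau^2)$, because all terms of $\lambda$ except the one containing $B$ are nonnegative. Then $\im P$ is a graph as above, and (M1) follows from \eqref{eq:graph} for small $\tau$. For (M2), take the frame $Z$ supplied by the given model and the minimizer $W$ of $\Phi(Z,\cdot)$. Apply \eqref{eq:graph} to the flag in which $\im P$ is the graph of $\tau W$ and $\im\Pi_3$ is spanned by $\binom{Z}{\tau WZ}$.
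\end{proof}

\subsection{Running a program on a frame}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $c=1$ if $m=1$ and $c=2m$ otherwise. By Lemmas~\ref{lem:pad} and~\ref{lem:bath}, it suffices to find a model of cost $O(Tm+\sigma)$ on $\mathcal V_{c,q}$, with $q=O(Tm)$ and with $\pi$ linear in $ZZ^T$.

\smallskip\noindent\emph{Step 1: a normal form.}
If $m>1$, we regard each $X_t$ as the upper right block of a symmetric $c\times c$ matrix. Multiplication by $X_t$ or $X_t^T$ is a composition of this matrix, the swap of the two halves of $\RR^c$, and the projection onto the first half. So we may assume that all matrices are symmetric of size $c$. For each matrix we add one more to the list, which will hold its square. These changes multiply $T$ and $\sigma$ by constants, and we keep the old names.

Let $z$ be the stack of the $\sigma$ vectors that are multiplied by the $M_i$, followed by the $\sigma$ results. The program takes the form
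$$z=\xi+\mathcal Nz,\qquad\mathcal N=(\beta\otimes\Id_c)\,{\rm diag}(\Delta_1,\ldots,\Delta_{2\sigma}),\qquad f=u_0+\langle u,z\rangle.$$
Each $\Delta_i$ is a matrix whose square is on the list, and $\beta$ is strictly lower triangular. The last $\sigma$ columns of $\beta$ vanish and $u$ is supported on the last $\sigma$ vectors, so $\mathcal Nu=0$. After multiplying the $i$th vector of $z$ by the $i$th power of a small number, we may assume that the columns $\beta_i$ of $\beta$ satisfy $\sum_i(2\|\beta_i\|+\|\beta_i\|^2)\leq1/2$.

\smallskip\noindent\emph{Step 2: exact frames.}
Let $q=(3T+2)c$, and cut $Z$ into $c\times c$ blocks $Z_0,Z_1,\ldots,Z_T,Y_0,\ldots,Y_{2T}$. Let $\Omega$ be $0$ on the block $Z_0$, $1$ on $Z_1,\ldots,Z_T$, and $j+1$ on $Y_j$. Then
$$G_h=Z_0^TZ_0+\frac h{h+1}\sum_{t=1}^TZ_t^TZ_t+\sum_{j=0}^{2T}\frac h{h+j+1}Y_j^TY_j.$$
Put $\kappa=(2T+2)^{-1/2}$. At the frame with $Z_0=Y_j=\kappa\,\Id$ and $Z_1=\cdots=Z_T=0$, we have $G_h=g_h\Id$ with $0<g_h\leq1$. Given values of the variable matrices, let $X_1,\ldots,X_T$ be the full list, including the constants and the true squares. We call a frame \emph{exact} for these values if
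\begin{align}\label{eq:exact}
Z_0=\kappa\,\Id,\quad Z_t=X_t,\quad G_{2t-1}=g_{2t-1}\Id+X_t,\quad G_{2t}=g_{2t}\Id-X_t\qquad(1\leq t\leq T).
\end{align}
Together with $G_\infty=\Id$, this is a square linear system for the matrices $Y_j^TY_j$. Its coefficient matrix has entries $h/(h+j+1)$ for $h\in\{1,\ldots,2T,\infty\}$. It is invertible, since a kernel vector $\alpha$ gives a rational function $\sum_j\alpha_j/(h+j+1)$ whose numerator has degree less than $2T$ and has $2T$ zeros. If $\|X_t\|\leq\eta$ for all $t$, then the solutions are $\kappa^2\Id+O_*(\eta)$. They are positive definite for a small $\eta$, so an exact frame exists. We rescale the matrices of the program, and compensate in its coefficients, so that the constants and all values in the ball of radius $\rho$ fall in this range. Since $\eta$ depends only on $T$ and $c$, this can be done before $\beta$ is normalized.

Let $E=Z_0/\kappa$. We define $\pi(Z)$ by taking the symmetric parts of the matrices $Z_tE^T$ for the variable indices $t$, undoing the rescaling, and extracting the upper right blocks if $m>1$. This is linear in $ZZ^T$, and at an exact frame it returns the given values.

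\smallskip\noindent\emph{Step 3: three penalties.}
Consider an arbitrary frame. By ${\rm O}(c)$-invariance we may assume that $Z_0$ is positive semidefinite. We now write $X_t$ for the symmetric part of $Z_t$, and we measure the failure of exactness by
\begin{align*}
d_1^2&=\|E-\Id\|^2,\\
d_2^2&=\sum_t\big(\|G_{2t-1}-g_{2t-1}\Id-Z_t\|^2+\|G_{2t}-g_{2t}\Id+Z_t\|^2\big),\\
d_3^2&=\sum\|X_t-K_t\|^2+\sum\|X_{t'}-X_t^2\|^2.
\end{align*}
In the last line, the first sum runs over the indices that should hold a constant $K_t$. The second runs over the pairs in which $t'$ should hold the square of $X_t$. We construct functions $F_1,F_2,F_3$ that vanish at exact frames and control these defects.

The first has cost $q$, one for each row of $Z$:
\begin{align*}
F_1&=(1+\kappa^2)^2\tr(Z(\Id+G_0)^{-1}Z^T)+\tr(\Id+G_0)-2(1+\kappa^2)c\\
&=\tr\big((G_0-\kappa^2\Id)^2(\Id+G_0)^{-1}\big)\ \geq\ \tfrac12\kappa^4d_1^2.
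\end{align*}

For $h\in\{2t-1,2t\}$ put $R_h=\Id+G_h$ and $\Xi_h=(1+g_h)E-(-1)^hZ_t$. The function
$$F_2=\sum_{h=1}^{2T}\big(\tr(\Xi_hR_h^{-1}\Xi_h^T)-2\tr(\Xi_hE^T)+\tr R_h\big)$$
has cost $2Tc$. If $E$ is replaced by $\Id$, the $h$th summand becomes $\tr((\Xi_h-R_h)R_h^{-1}(\Xi_h-R_h)^T)$. Hence $F_2\geq\frac12d_2^2-O_*(d_1)$.

For the remaining functions we use the following observation. Consider a pencil
\begin{align}\label{eq:pencil}
\Id+\sum_{i=1}^a\pm\,v_iv_i^T\otimes X_{t_i}\qquad\text{with}\quad\sum_i\|v_i\|^2\leq\tfrac12.
\end{align}
Replace each $+X_t$ by $G_{2t-1}-g_{2t-1}\Id$ and each $-X_t$ by $G_{2t}-g_{2t}\Id$. This gives an operator $\mathcal M$ as in \eqref{eq:cost}, of cost $a$ and with $\Gamma\succeq\frac12\Id$. It differs from \eqref{eq:pencil} by $O_*(d_2)$. Both operators are $\succeq\frac12\Id$, so their inverses also differ by $O_*(d_2)$.

The pencil $\left(\begin{smallmatrix}\Id&X_t/4\\X_t/4&\Id\end{smallmatrix}\right)$ has the form \eqref{eq:pencil} with $a=2$. The quadratic form of its inverse takes at $(x,x'/4)$ the value
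$$\|x\|^2+\tfrac1{16}(x'-X_tx)^T(\Id-X_t^2/16)^{-1}(x'-X_tx).$$
Take for $x$ and $x'$ corresponding rows of $Z_t$ and $Z_{t'}$, use the associated $\mathcal M$, and subtract $\|x\|^2$. Sum over all rows and all pairs $(t,t')$, and add the terms $\|Z_t-K_tE\|^2$. The result $F_3$ has cost $O(Tc)$ and satisfies $F_3\geq\frac1{16}d_3^2-O_*(d_1+d_2)$.

\smallskip\noindent\emph{Step 4: the objective.}
Evaluate $\mathcal N$ and $z$ at the variable matrices $X_t$ and the true constants. We have
$$(\Id-\mathcal N)(\Id-\mathcal N)^T=\Id+\sum_{i=1}^\sigma\big(\beta_i\beta_i^T\otimes\Delta_i^2-(\beta_ie_i^T+e_i\beta_i^T)\otimes\Delta_i\big).$$
Replace the constants and squares on the right by the matrices $X_t$ that should hold them. This causes an error $O_*(d_3)$. The matrix $\beta_ie_i^T+e_i\beta_i^T$ has rank at most two, with eigenvalues $\pm\|\beta_i\|$. By Step 1, the resulting pencil therefore has the form \eqref{eq:pencil} with $a\leq3\sigma$. Let $\mathcal M$ be the associated operator.

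Regard $\xi$ and $u$ as matrices with $c$ columns, and put $\Xi=(\theta\xi+u/(2\theta))E$ for a small $\theta>0$. The matrix $(\Id-\mathcal N)^{-1}$ is tame, sends $\xi$ to $z$, and fixes $u$. Thus
$$\langle\Xi,\mathcal M^{-1}\Xi\rangle=\|\theta z+u/(2\theta)\|^2+O_*(d_1+d_2+d_3).$$
Adding the constant $u_0-\|u\|^2/(4\theta^2)$, we obtain a function of cost $3\sigma$ with
$$F_4=f(\pi(Z))+\theta^2\|z\|^2+O_*(d_1+d_2+d_3).$$
Choose $\theta$ so that $\theta^2\|z\|^2\leq\varepsilon$ on all frames, and put $F=\Lambda_1F_1+\Lambda_2F_2+\Lambda_3F_3+F_4$. Exact frames give (M2). Since $\Lambda d^2-Md\geq-M^2/(4\Lambda)$, we obtain (M1) by choosing large tame numbers $\Lambda_3$, $\Lambda_2$, $\Lambda_1$ in this order. The total cost is $O(Tm+\sigma)$.
\end{proof}

\section{Subset Sums and Local Minima}\label{sec:lower}
Theorem~\ref{thm:universal} provides about $sk$ scalar variables. To reach $\nu$ bits, each of them must carry about $\log(2n/k)$ bits. The difficulty is that a program may have far fewer steps than variables, so each step has to act on many variables at once.

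\subsection{Encoding Subset Sum in a program}
We index the coordinates of $\RR^m$ by $0,\ldots,m-1$, and we include the cyclic shift $S$ and the projection $e_0e_0^T$ among the constants. A vector is \emph{available} in a program if it is a constant vector plus a linear combination of the $y_i$.

\begin{lemma}\label{lem:closure}
If $f$ and $g$ are computed in lengths $\sigma$ and $\sigma'$, then $f+g$ is computed in length $\sigma+\sigma'$, and $fg$ in length $\sigma+\sigma'+2m$. If the vectors $z_j$ are available in a program of length $\sigma$, then $\sum_j\|z_j\|^2$ is computed in length $2\sigma$.
\end{lemma}
\begin{proof}
The claim on sums is clear. We can write $f=\sum_le_l^Tv_l$ with available vectors $v_l$. Horner's rule produces $fe_0=e_0e_0^T\sum_l(S^T)^lv_l$ in $m$ steps. After $m-1$ shifts, $f\xi$ is available for every constant vector $\xi$. Running the program for $g$ with $f\xi_i$ in place of $\xi_i$ then computes $fg$.

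The last claim is the transposition principle. In stacked form, write $y=M(\xi+\beta y)$ and $z=\zeta+\alpha y$. The vectors $y'$ defined by $y'=M^T(\alpha^Tz+\beta^Ty')$ are produced in reverse order in $\sigma$ further steps. They satisfy $\langle\xi,y'\rangle=\langle y,\alpha^Tz\rangle$, so $\|z\|^2=\langle\zeta,z\rangle+\langle\xi,y'\rangle$.
\end{proof}

We will store bits in permutations.

\begin{lemma}\label{lem:hall}
Let $p=4^\ell$ with $\ell\geq1$. There is a surjection from the permutations of $\{1,\ldots,p\}$ onto $\{0,1\}^{p\ell/2}$ such that each bit depends on the value of the permutation at a single position.
\end{lemma}
\begin{proof}
Identify the $p$ values with the affine plane over the field with $R=2^\ell$ elements. Choose $R$ parallel classes of lines, and assign each to $R/2$ of the first $p/2$ positions. At such a position, use $\ell$ bits to record which line of the assigned class contains the value. Now prescribe a line at each of these positions. Any $j$ of the positions involve at least $d=\lceil2j/R\rceil\leq R$ pairwise nonparallel lines. These cover at least $dR-\binom d2\geq dR/2\geq j$ points. By Hall's theorem the lines have distinct representatives, and these extend to a permutation.
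\end{proof}

\begin{proposition}\label{prop:encode}
Let $m$ be a power of two, let $p=4^\ell$ with $\ell\geq1$, and let $N\leq\lceil Tm^2\ell/4\rceil$. Given integers $w_0,\ldots,w_N$, one can construct a program of length $O(Tmp^3)$, in $T$ variable and at most six constant matrices, whose polynomial $f$ has the following properties. There are a finite set $\mathcal G$, a surjection $\chi:\mathcal G\to\{0,1\}^N$, and disjoint open sets $U_g$ for $g\in\mathcal G$. Call $g$ \emph{good} if $\sum_iw_i\chi_i(g)=w_0$. Then:
\begin{enumerate}
\item[(i)] if $f(X)\leq1/2$, then $X\in U_g$ for some good $g$;
\item[(ii)] if $g$ is good, then $U_g$ contains a closed ball of radius $\varepsilon_0$ around a point $X$ with $\|X\|\leq\rho$ and $f(X)\leq1/10$.
\end{enumerate}
The program and the rational numbers $\rho,\varepsilon_0>0$ are computed in time polynomial in $T$, $m$, $p$ and the bit length of the $w_i$.
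\end{proposition}
\begin{proof}
In both cases below we discard all bits after the first $N$.

\smallskip\noindent\emph{Case 1: $p>m$.}
Let $\mathcal G$ consist of the tuples of matrices with entries in $\{1,\ldots,p\}$, and let $U_g$ be the open unit cube centered at $g$. Each entry $x$ carries the $2\ell$ binary digits of $x-1$. By interpolation, $\sum_iw_i\chi_i$ is the restriction to $\mathcal G$ of a sum $W$ of univariate polynomials of degree less than $p$, one for each entry. Put
$$f=\Lambda\sum_{\text{entries }x}\ \prod_{j=1}^p(x-j)^2+(W-w_0)^2.$$
A single entry is computed in length one. By Lemma~\ref{lem:closure} and Horner's rule, $f$ is computed in length $O(Tm^2\cdot pm)\leq O(Tmp^3)$. For a large tame $\Lambda$, the inequality $f(X)\leq1/2$ forces $X$ so close to some $g\in\mathcal G$ that $X\in U_g$ and $|W(X)-W(g)|\leq1/10$. The integer $W(g)-w_0$ then has absolute value less than one, so $g$ is good. Property (ii) holds with $X=g$.

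\smallskip\noindent\emph{Case 2: $p\leq m$.}
Now $p$ divides $m$. We describe the construction for one variable matrix $X$, and repeat it for all $T$ of them. For a small $\omega>0$, introduce coordinates $x$ by $X_{ji}=\omega^{(j-i)^2}x_{ji}$. For odd $d\in\{0,\ldots,m-1\}$ and $i$ divisible by $p$, the \emph{site} $(d,i)$ is the sequence of entries
$$x_t=x_{i+td,\;i+(t-1)d}\qquad(t=1,\ldots,p),$$
with indices modulo $m$. Since $d$ is coprime to $p$, the $m^2/(2p)$ sites partition the entries $x_{ji}$ with $j-i$ odd. Let $\mathcal G$ consist of the points at which every site is a permutation of $1,\ldots,p$ and all other entries vanish. Let $U_g$ be the open unit cube centered at $g$ in the coordinates $x$. Lemma~\ref{lem:hall} gives a surjection from $\mathcal G$ onto the strings of $Tm^2\ell/4$ bits.

We first show how to multiply along all sites with the same $d$ simultaneously. Put $D={\rm diag}(\omega^{2i})_{0\leq i<m}$. For $0\leq d<m$, let $R_d(x)$ be the matrix with entries
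$$R_d(x)_{ji}=\big(\omega^{(j-i-d)^2}+\omega^{(j-i-d+m)^2}\big)x_{ji}.$$
It is linear in $x$ and polynomial in $\omega$. At $\omega=0$ it sends $e_i$ to $x_{i+d,i}\,e_{i+d}$. Comparing entries shows that
$$D^dR_d(x)D^{-d}=\omega^{d^2}X+\omega^{(d-m)^2}D^mXD^{-m}.$$
Let $J$ be the all-ones matrix, let ${\bf1}$ be the all-ones vector, and let $E_p$ be the projection onto the coordinates divisible by $p$. Our four remaining constants are $D^m$, $D^{-m}$, $E_p$ and the matrix with entries $\omega^{(j-i)^2}$. For rational numbers $\alpha_t,\beta_t$, consider
\begin{align}\label{eq:product}
v=E_p\,R_d(\alpha_px+\beta_pJ)\cdots R_d(\alpha_1x+\beta_1J)\,E_p{\bf1}.
\end{align}
The identity above makes $D^dv$ available after $O(p)$ steps. At $\omega=0$ and for odd $d$, coordinate $i+pd$ of $v$ is the product $\prod_t(\alpha_tx_t+\beta_t)$ along the site $(d,i)$.

Next we write down equations for $\mathcal G$. Take $(\alpha_t,\beta_t)=(1,\zeta)$ in \eqref{eq:product}, and extract the coefficient of $\zeta^{p-j}$ by interpolating at $\zeta=0,\ldots,p$. For each site and each $j=1,\ldots,p$, this gives a form of degree $j$ in $x$. At $\omega=0$ it is the elementary symmetric polynomial ${\rm el}_j(x_1,\ldots,x_p)$. We subtract ${\rm el}_j(1,\ldots,p)$ from it. For even $d$ we take the $m$ coordinates of $R_d(x){\bf1}$, which at $\omega=0$ are entries outside the sites. Altogether we have a system $\Psi_\omega$ of $m^2$ polynomials in $m^2$ unknowns. The zeros of $\Psi_0$ are exactly the points described above, and the Jacobian at each of them is an invertible integer matrix. Each polynomial in $\Psi_\omega$ differs from its counterpart in $\Psi_0$ by a form of the same degree with coefficients $O_*(\omega)$. We claim that for small $\omega$:
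\begin{enumerate}
\item[(A)] every real $x$ with $\|\Psi_\omega(x)\|\leq\omega$ is within $O_*(\omega)$ of a zero of $\Psi_0$;
\item[(B)] every zero $g$ of $\Psi_0$ is within $O_*(\omega)$ of a real zero of $\Psi_\omega$.
\end{enumerate}

To prove (A), let $\mu$ be the largest absolute value of an entry of $x$. If it is attained outside the sites, then $\mu\leq\omega+O_*(\omega)\mu$. If it is attained in a site, the standard bound on the roots of a polynomial gives $|{\rm el}_j|\geq(\mu/2)^j$ there for some $j$. Hence $(\mu/2)^j\leq O_*(1)+O_*(\omega)\mu^j$. In both cases $\mu=O_*(1)$, and therefore $\Psi_0(x)=O_*(\omega)$. At each site, the coefficients of $\prod_t(\zeta-x_t)$ are then within $O_*(\omega)$ of those of $\prod_j(\zeta-j)$. The first polynomial thus changes sign within $O_*(\omega)$ of each of $1,\ldots,p$, which proves (A). For (B), the map $x\mapsto x-{\rm Jac}_g(\Psi_0)^{-1}\Psi_\omega(x)$ is a contraction of a ball of radius $O_*(\omega)$ around $g$.

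For each $d$, the polynomials of $\Psi_\omega$ are the coordinates of vectors $v$ such that the $D^dv$ are available after $O(p^2)$ steps in total. Let $f_0$ be $\omega^{-4m^2-2}$ times the sum of all these $\|D^dv\|^2$, taken over all $T$ matrices. By Lemma~\ref{lem:closure} it is computed in length $O(Tmp^2)$. It vanishes at the common zeros of the $T$ systems, and $f_0\geq\omega^{-2}\|\Psi_\omega\|^2$ for each of them.

Finally, we read off the bits. If a site is a permutation, then the indicator of $x_t=j$ equals
$$\prod_{t'\neq t}(x_{t'}-j)\Big/\prod_{j'\neq j}(j'-j).$$
By Lemma~\ref{lem:hall}, the function $\sum_iw_i\chi_i$ on $\mathcal G$ is an integer combination of these indicators. Replace each numerator by the corresponding coordinate of \eqref{eq:product}, where $(\alpha_t,\beta_t)=(0,1)$ and $(\alpha_{t'},\beta_{t'})=(1,-j)$ for $t'\neq t$. Call the resulting polynomial $W_\omega$. There are $p^2$ pairs $(t,j)$ for each matrix and each $d$, and the factors $D^{-d}$ can be absorbed into the output vectors $u_i$. So $W_\omega$ is computed in length $O(Tmp^3)$, and the same holds for
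$$f=f_0+(W_\omega-w_0)^2.$$
If $x$ is within $O_*(\omega)$ of $g\in\mathcal G$, then $W_\omega(x)=\sum_iw_i\chi_i(g)+O_*(\omega)$. None of the hidden factors depends on $\omega$. For a small $\omega$ with tame inverse, (A) therefore gives (i) as in Case 1, and (B) gives (ii) with $\varepsilon_0=\omega^{m^2}/4$ and $\rho=Tm(p+1)$.
\end{proof}

\subsection{Degree and complexity}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_*$ be a large constant multiple of $C_0$, and suppose first that $k\geq k_*$. Let $m$ be the largest power of two with $m\leq\max(1,s/k_*)$, and put $T=\lfloor k/(k_*m)\rfloor\geq1$. Let $\ell\geq1$ be the largest integer with $64^{\ell-1}\leq n/k$, and put $p=4^\ell$. Then $(T+6)m\leq7k/k_*$ and $Tmp^3\leq64n/k_*$. So Theorem~\ref{thm:universal} applies to the program of Proposition~\ref{prop:encode}. Moreover, $Tm\geq k/(2k_*)$, $m\geq s/(2k_*)$ and $7\ell\geq\log_2(2n/k)$. The number of items that we can encode is thus
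$$N=\lceil Tm^2\ell/4\rceil\geq\gamma_0\nu,\qquad\text{where }\gamma_0=1/(112k_*^2).$$

Take a linear $(\rho,\varepsilon)$-model $(\lambda,\pi)$ of $f$ with $\varepsilon=\min(\varepsilon_0,1/10)$. If the Subset Sum instance has a solution, then $\min\lambda\leq1/5$ by (M2). Otherwise $f>1/2$ everywhere, and $\min\lambda\geq2/5$ by (M1). This proves (c).

Now set all $w_i$ equal to zero, so that every $g\in\mathcal G$ is good. By (M1), the compact set $\{\lambda\leq2/5\}$ is covered by the disjoint open sets $\pi^{-1}(U_g)$. Its intersection $\mathcal K_g$ with each of them is therefore compact. By (M2), each $\mathcal K_g$ contains a point where $\lambda\leq1/5$. Let $\lambda'$ be a linear function with $|\lambda'-\lambda|<1/10$ on the real flag variety. The minimum of $\lambda'$ on $\mathcal K_g$ is attained at a point where $\lambda<2/5$. This point is interior to $\mathcal K_g$, so it is a local minimum of $\lambda'$. Hence $\lambda'$ has at least $2^N\geq2^{\gamma_0\nu}$ local minima. Taking $\lambda'$ generic gives $\log_2\delta\geq\gamma_0\nu$. Together with Theorem~\ref{thm:upper}, this proves (a) and (d) with $\gamma=\gamma_0/16$.

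If $k<k_*$, then $\gamma\nu\leq\log_2n$. Lemma~\ref{lem:merge} and \cite[Corollary 3.4]{FH} give $\delta\geq\binom nk\geq n$, so (a) holds again. For (c), we solve the instance by enumeration and output the constant objective $0$ or $1$. In all cases, (b) follows from Theorem~\ref{thm:upper} and the lower bound in (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
The sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT give an $\eta'>0$ such that no bounded-error algorithm solves Subset Sum with $N$ items of $O(N)$ bits each in time $O(2^{\eta'N})$. Suppose that an algorithm for \eqref{eq:LO} takes at most $\delta^{\gamma'}$ steps on all inputs of length at most $n^C$, for all large $n$. Given such a Subset Sum instance with $N$ large, find the first $n$ with $\gamma\nu_n\geq N$. Then $\nu_n\leq2N/\gamma$. Since $N\leq\nu_n=O(n^2)$, the search and the reduction of Theorem~\ref{thm:main}(c) take at most $n^C$ steps for an absolute constant $C$.

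The function $k\log_2(2n/k)$ is concave in $k$, so $\nu_n\geq\frac12k'\log_2n$ for large $n$. The total running time is therefore at most
$$n^C+\delta^{\gamma'}\leq2^{4CN/(\gamma k')}+2^{32\gamma'N/\gamma}.$$
This is $O(2^{\eta'N})$ if $k'$ is large and $\gamma'$ is small, a contradiction.
\end{proof}

\end{document}
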